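# SECOND ORDER ANALYSIS FOR BANG-BANG CONTROL PROBLEMS BEYOND QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained distributed control of a semilinear elliptic equation in dimension $n\le3$, with a cost depending only on the state. First we prove a sufficient second order condition in a weighted $L^2$ norm of the linearized state. The weight may vanish, provided that it suitably dominates the adjoint state and the second derivative of the cost integrand. The constant weight gives back a theorem of Casas. Next, for $n=2,3$, we consider conical zeros of the adjoint state, of any order $k\ge n$, at which the second derivative of the integrand vanishes to order $k-3$. For a power weight centered at finitely many such zeros, the condition is also necessary for weighted growth. If the other interior zeros are regular and a level set estimate holds near the boundary, it is equivalent to the positivity of an explicit quadratic form on a space of surface potentials and multipoles. A family of planar tracking problems shows that these results certify local minimizers at which the cost grows quadratically neither in the state nor in the control.

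**Key words.** optimal control, semilinear elliptic equation, no-gap second order conditions, bang-bang controls, nodal sets, partial observation

**AMS subject classifications.** 49K20, 49K30, 35J61

## 1. Introduction

This paper is concerned with second order conditions for elliptic control problems without a Tikhonov term, in situations where quadratic growth fails. Let $\bar u$ be a stationary control with state $\bar y$ and adjoint state $\bar\varphi$, and let $z_v$ be the linearized state in the direction $v$. Casas [2, Theorem 2.4] proved that $\bar u$ is a strict local minimizer, with quadratic growth in the $L^2$ norm of the state, if

$$J''(\bar u)v^2\ge\delta\|z_v\|_{L^2(\Omega)}^2\quad\forall v\in C^\tau_{\bar u}.\tag{1.1}$$

Here $C_{\bar u}^\tau$ is the cone of directions that satisfy the sign conditions of the active constraints and vanish where $|\bar\varphi|>\tau$.

Later work has followed two lines. In the first one, the cone was reduced by Casas and Mateos [4], the first variation was added to the left-hand side by Casas, Domínguez Corella, and Jork [3], and quantitative criteria for (1.1) were given by Fuica and Jork [8]. All these conditions imply quadratic growth in the state. The second line uses the structural assumption $|\{|\bar\varphi|\le\varepsilon\}|\le C\varepsilon$ and gives quadratic growth in the $L^1$ norm of the control [5]. Under this assumption, and with $\nabla\bar\varphi\ne0$ on the switching set, Christof and Wachsmuth [6] found no-gap conditions containing a surface integral; see also [13]. Growth of higher order in $L^1$ appears in [12], together with a condition like (1.1). It also appears in the work of Domínguez Corella, Jork, and Veliov [7] on Robin problems, for exponents less than $1+4/n$.

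These results leave out a natural situation. If the state is observed only on a subdomain, then $\bar\varphi$ solves a homogeneous equation in the rest of $\Omega$, and it can have zeros of any finite order there. We will see that such a zero can rule out all the growth properties just mentioned at a strict local minimizer. The norm in (1.1) must then be weakened. The difficulty is that the usual bound $C\|z_v\|^2_{L^2(\Omega)}$ for the linearization error of the state need not be small compared with a weaker norm of $z_v$.

In section 2 we overcome this difficulty by treating part of the linearization error as a control, which may slightly violate the bounds. This gives a weighted sufficient condition (Theorem 2.2). It contains [2, Theorem 2.4] and requires no regularity of the switching set. In section 3 we consider power weights centered at conical zeros of $\bar\varphi$. For these weights the condition is necessary for weighted growth, and the relaxation of the bounds can be dropped (Theorem 3.3). If the other zeros are regular and a boundary estimate holds, we obtain explicit no-gap conditions (Theorem 3.4). The quadratic form is that of [6], but it has to be tested on multipoles as well. Section 4 contains an example to which none of the sufficient conditions cited above applies.

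The surface term and the variations that produce it are taken from [6], and the way we use level set estimates comes from [5]. The expansion of a solution at a zero goes back to Hartman and Wintner [10] and Bers [1]; we prove the version that we need.

## 2. A weighted second order condition

We consider the problem

$$(\mathrm P)\qquad\min_{u\in\mathcal U_{ad}}J(u)=\int_\Omega L(x,y_u(x))\,dx,\qquad\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},$$

where $\alpha<\beta$ are real numbers and $y_u$ solves

$$Ay+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{2.1}$$

The hypotheses are those of [2]. The subscript $y$ denotes differentiation.

**(A1)** $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain with Lipschitz boundary $\Gamma$. The operator $Ay=-\sum\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic, with $a_{ij}\in C(\bar\Omega)$.

**(A2)** $f$ and $L$ are Carathéodory functions, $C^2$ in $y$, with $f_y\ge0$, $L(\cdot,0)\in L^1(\Omega)$, and $f(\cdot,0)\in L^{\bar p}(\Omega)$ for some $\bar p>n/2$.

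**(A3)** For $y$ in any bounded interval, $|L_y|$ is majorized by a function of $L^{\bar p}(\Omega)$, the functions $f_y,f_{yy},L_{yy}$ are bounded, and $f_{yy},L_{yy}$ are uniformly continuous in $y$, uniformly with respect to $x$.

We recall some facts from [2, section 2]. The states $y_u$, $u\in\mathcal U_{ad}$, are bounded in $H_0^1(\Omega)\cap C(\bar\Omega)$ and depend continuously on $u\in L^2(\Omega)$. Fix $\bar u\in\mathcal U_{ad}$ with state $\bar y$, and set $c=f_y(\cdot,\bar y)$ and $\mathcal A=A+c$. The functions $z_v,\bar\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ are defined by

$$\mathcal Az_v=v,\qquad\mathcal A^*\bar\varphi=L_y(\cdot,\bar y).\tag{2.2}$$

With $F=L_{yy}(\cdot,\bar y)-\bar\varphi f_{yy}(\cdot,\bar y)$, we have

$$J'(\bar u)v=\int_\Omega\bar\varphi v\,dx,\qquad J''(\bar u)v^2=\int_\Omega Fz_v^2\,dx.\tag{2.3}$$

Throughout the paper $\bar u$ is stationary, that is, $\bar u=\alpha$ where $\bar\varphi>0$ and $\bar u=\beta$ where $\bar\varphi<0$. We put

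$$M=\beta-\alpha,\qquad\ell(v)=\int_\Omega|\bar\varphi||v|\,dx,$$

so that $J'(\bar u)(u-\bar u)=\ell(u-\bar u)$ for $u\in\mathcal U_{ad}$.

For $s>\max\{1,n/2\}$ there is $\vartheta\in(0,1)$ such that the solution $p\in H_0^1(\Omega)$ of $\mathcal Ap=h$, or of $\mathcal A^*p=h$, satisfies

$$\|p\|_{H^1(\Omega)}+\|p\|_{C^{0,\vartheta}(\bar\Omega)}\le C\|h\|_{L^s(\Omega)};\tag{2.4}$$

see [9, Theorems 8.16 and 8.29]. By comparison, the bound for $\|p\|_\infty$ is uniform over all bounded potentials $c\ge0$.

**Definition 2.1.** A function $w\ge0$ is an *admissible weight* if the following properties hold.

**(W1)** $w\in L^q(\Omega)$ for some $q>1$, with $q>3$ if $n=3$.

**(W2)** For every $\varepsilon>0$ there is $\tau>0$ such that $|\bar\varphi|\le\varepsilon w$ in $\{w<\tau\}$.

**(W3)** $|L_{yy}(\cdot,\bar y)|\le Cw$, and for every $\varepsilon>0$ there is $\tau>0$ such that $|L_{yy}(x,y)-L_{yy}(x,\bar y(x))|\le\varepsilon w(x)$ whenever $|y-\bar y(x)|\le\tau$.

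The weight $w=1$ is always admissible. For $L=\frac12\chi_\omega(y-y_d)^2$, so is $w=\chi_\omega+|\bar\varphi|^\theta$ with $0<\theta<1$. From (W2) and (W3) we get $|\bar\varphi|+|F|\le Cw$. We write $L^2_w=L^2(\Omega;w\,dx)$, with norm $\|\cdot\|_w$ and scalar product $(\cdot,\cdot)_w$.

For $\tau>0$, let $V^\tau$ be the set of $v\in L^\infty(\Omega)$ such that

$$v=0\text{ in }\{|\bar\varphi|>\tau\},\qquad\alpha-\tau\chi_{\{w<\tau\}}\le\bar u+v\le\beta+\tau\chi_{\{w<\tau\}},\qquad\|z_v\|_\infty\le\tau.$$

**Theorem 2.2.** *Let $w$ be an admissible weight, and assume that there exist $\delta>0$ and $\tau>0$ such that*

$$\ell(v)+\tfrac12J''(\bar u)v^2\ge\delta\|z_v\|_w^2\quad\forall v\in V^\tau.\tag{2.5}$$

*Then, for every $\delta'\in(0,\delta)$, there exist $\kappa>0$ and $\varepsilon>0$ such that, for $u\in\mathcal U_{ad}$,*

$$J(u)\ge J(\bar u)+\kappa\,\ell(u-\bar u)+\delta'\|y_u-\bar y\|_w^2\quad\text{if }\|y_u-\bar y\|_\infty\le\varepsilon,\tag{2.6}$$

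$$J'(\bar u)(u-\bar u)+\tfrac12J''(\bar u)(u-\bar u)^2\ge\delta'\|z_{u-\bar u}\|_w^2\quad\text{if }\|z_{u-\bar u}\|_\infty\le\varepsilon.\tag{2.7}$$

*In particular, $\bar u$ is a strong local minimizer, and it is strict if $w>0$ almost everywhere.*

*Remark 2.3.* For $w=1$ and $\tau\le1$ we have $V^\tau\subset C_{\bar u}^\tau$. Hence (1.1) implies (2.5) with the constant $\delta/2$, and [2, Theorem 2.4] follows from (2.6) and (2.9) below. The case $w=1$ of Theorem 2.2 is essentially known; compare [3, Theorem 3.5]. The novelty is that $w$ may degenerate.

Before the proof we collect some estimates. If $\xi\in L^2_w$, then $\|w\xi\|_{L^s(\Omega)}\le C\|\xi\|_w$ for $s=2q/(q+1)>\max\{1,n/2\}$. Let $p_\xi\in H_0^1(\Omega)$ solve $\mathcal A^*p_\xi=w\xi$. For a finite measure $\mu$ on $\Omega$, define $z_\mu\in L^2_w$ by $(z_\mu,\xi)_w=\int p_\xi\,d\mu$ for all $\xi\in L^2_w$. This agrees with (2.2) if $\mu=v\,dx$. From (2.4) we get

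$$\|p_\xi\|_{H^1(\Omega)}+\|p_\xi\|_{C^{0,\vartheta}(\bar\Omega)}\le C\|\xi\|_w,\qquad\|z_\mu\|_w\le C|\mu|(\Omega).\tag{2.8}$$

The choice $w=1$ gives $\|z_v\|_{L^2(\Omega)}\le C\|v\|_{L^1(\Omega)}$.

**Lemma 2.4.** *For $u\in\mathcal U_{ad}$, set $v=u-\bar u$, $\eta=y_u-\bar y$, and $e_u=f(\cdot,y_u)-f(\cdot,\bar y)-c\eta$. Then $\mathcal A\eta=v-e_u$, $|e_u|\le C\eta^2$, and*

$$\|\eta-z_v\|_\infty\le C\|z_v\|_{L^2(\Omega)},\qquad\|\eta-z_v\|_w\le C\|z_v\|_{L^2(\Omega)}^2.\tag{2.9}$$

*Moreover, with $o(1)\to0$ as $\|\eta\|_\infty\to0$,*

$$J(u)-J(\bar u)=\ell(v)+\frac12\int_\Omega F\eta^2\,dx+o(1)\|\eta\|_w^2.\tag{2.10}$$

*Proof.* The first two assertions follow from (2.1) and (A3). We also have $A\eta+c_u\eta=v$, where $c_u=\int_0^1f_y(\cdot,\bar y+\theta\eta)\,d\theta\in[0,C]$. Thus $(A+c_u)(\eta-z_v)=(c-c_u)z_v$, which gives the first inequality of (2.9). Consequently $\|e_u\|_{L^1(\Omega)}\le C\|z_v\|^2_{L^2(\Omega)}$. The second inequality now follows from $\eta-z_v=-z_{e_u}$ and (2.8).

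Testing the adjoint equation with $\eta$, we obtain

$$J(u)-J(\bar u)=\ell(v)+\int_\Omega\big[L(x,y_u)-L(x,\bar y)-L_y(x,\bar y)\eta-\bar\varphi e_u\big]dx.$$

Taylor's formula, (W3), (A3), and $|\bar\varphi|\le Cw$ lead to (2.10). ∎

*Proof of Theorem 2.2.* Suppose that (2.6) fails for all $\kappa$ and $\varepsilon$. Then there are $u_j=\bar u+v_j\in\mathcal U_{ad}$ such that $\eta_j=y_{u_j}-\bar y\to0$ uniformly and

$$J(u_j)-J(\bar u)<\tfrac1j\ell(v_j)+\delta't_j^2,\qquad t_j=\|\eta_j\|_w.$$

By (2.10) and $|F|\le Cw$, we have $0<t_j\to0$, $\ell(v_j)\le Ct_j^2$, and

$$\ell(v_j)+\frac12\int_\Omega F\eta_j^2\,dx\le(\delta'+o(1))t_j^2.\tag{2.11}$$

Given $\theta\in(0,1)$, choose $\tau'\in(0,\tau)$ such that $|\bar\varphi|\le\theta w$ in $\{w<\tau'\}$. With $e_j=e_{u_j}$, define

$$\tilde v_j=v_j\chi_{\{|\bar\varphi|\le\tau\}}-e_j\chi_{\{w<\tau'\}},\qquad r_j=v_j\chi_{\{|\bar\varphi|>\tau\}}-e_j\chi_{\{w\ge\tau'\}}.$$

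Then $\eta_j=z_{\tilde v_j}+z_{r_j}$. The functions $r_j$ are uniformly bounded, and

$$\|r_j\|_{L^1(\Omega)}\le\frac{\ell(v_j)}{\tau}+\frac{Ct_j^2}{\tau'}=O(t_j^2).$$

Hence $\|z_{r_j}\|_w=O(t_j^2)$ and $\|z_{r_j}\|_\infty\to0$. Since $e_j\to0$ uniformly and $\{w<\tau'\}\subset\{|\bar\varphi|\le\tau\}$, we get $\tilde v_j\in V^\tau$ for large $j$. Furthermore,

$$\ell(\tilde v_j)\le\ell(v_j)+C\int_{\{w<\tau'\}}|\bar\varphi|\eta_j^2\,dx\le\ell(v_j)+C\theta t_j^2,$$

where $C$ is independent of $\theta$. Inserting $\tilde v_j$ in (2.5), dividing by $t_j^2$, and using (2.11), we find $\delta\le\delta'+C\theta$. This is false for small $\theta$.

The proof of (2.7) is the same, with $\eta_j=z_{v_j}$ and $e_j=0$. ∎

## 3. Degenerate zeros of the adjoint state

In this section $n\in\{2,3\}$. Given a point $x_0$, a polynomial $H$ is called *harmonic* if $\sum a_{ij}(x_0)\partial_i\partial_jH=0$.

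**Definition 3.1.** Let $k\ge n$ be an integer. A point $x_0\in\Omega$ is a *conical zero of order $k$* if the following properties hold.

**(C1)** Near $x_0$, the $a_{ij}$ are Lipschitz and $\bar\varphi$ is $C^1$. There is a homogeneous polynomial $P$ of degree $k$, with $\nabla P\ne0$ outside the origin, such that

$$\bar\varphi(x_0+x)=P(x)+o(|x|^k),\qquad\nabla\bar\varphi(x_0+x)=\nabla P(x)+o(|x|^{k-1}).$$

**(C2)** For every homogeneous harmonic polynomial $H\ne0$ of degree at most $(k-n)/2$, there is $x\ne0$ with $P(x)=0$ and $H(x)\ne0$.

**(C3)** $|L_{yy}(x,y)|\le C|x-x_0|^{k-3}$ for $(x,y)$ near $(x_0,\bar y(x_0))$.

Condition (C3) is automatic if $k\le3$. In the plane, all three conditions are automatic in the unobserved region, in the following sense.

**Proposition 3.2.** *Let $n=2$. Assume that, for $x$ near $x_0\in\Omega$, the $a_{ij}$ are Lipschitz and $L(x,y)$ does not depend on $y$. If $\bar\varphi(x_0)=0$ and $\nabla\bar\varphi(x_0)=0$, then either $\bar\varphi\equiv0$ near $x_0$ or $x_0$ is a conical zero.*

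Now we fix a finite, possibly empty, set $S=\{x_1,\dots,x_N\}$ of conical zeros, of orders $k_i$, and define

$$w(x)=\prod_{i=1}^N|x-x_i|^{k_i-7/2},\qquad\nu_i=\frac{k_i-n}2,\qquad\gamma_i=\nu_i+\frac14.\tag{3.1}$$

This weight is admissible. Indeed, (W1) follows from $k_i\ge n$. Near $x_i$ we have $|\bar\varphi|+|L_{yy}|\le C|x-x_i|^{1/2}w$, and away from $S$ the weight is bounded below by a positive constant. These facts and (A3) give (W2) and (W3).

Our first result needs no hypothesis on $\bar\varphi$ away from $S$. In particular, singular arcs are allowed.

**Theorem 3.3.** *For the weight (3.1), the conditions (2.5), (2.6), and (2.7), each with some positive constants, are equivalent.*

To make these conditions explicit, set $\Sigma=\{x\in\Omega\setminus S:\bar\varphi(x)=0\}$ and $d(x)=\operatorname{dist}(x,\Gamma)$. Consider the following hypotheses.

**(R1)** $\bar\varphi\in C^1(\Omega)$ and $\nabla\bar\varphi\ne0$ on $\Sigma$.

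**(R2)** There is $C$ such that $|\{r<d<4r,\ |\bar\varphi|<\varepsilon\}|\le C\varepsilon$ for all small $r>0$ and all $\varepsilon>0$.

Hypothesis (R2) follows from the structural assumption. It is weaker, and it allows $\Sigma$ to meet $\Gamma$ transversally, as in section 4.

Let $\sigma$ be the surface measure. The *critical space* $\mathcal C$ consists of the pairs $(g,z)\in L^2(\Sigma;|\nabla\bar\varphi|\,d\sigma)\times L^2_w$ such that

$$\int_\Omega z\,\mathcal A^*\psi\,dx=\int_\Sigma g\psi\,d\sigma\tag{3.2}$$

for all $\psi\in H_0^1(\Omega)$ that vanish near $S$ and satisfy $\mathcal A^*\psi\in L^2(\Omega)$. The convergence of these integrals will be checked below. Thus $\mathcal Az=g\,d\sigma$ in $\Omega\setminus S$, and the only restriction at $S$ is $z\in L^2_w$. We define

$$Q(g,z)=\mathcal E(g)+\int_\Omega Fz^2\,dx,\qquad\mathcal E(g)=\frac1M\int_\Sigma|\nabla\bar\varphi|g^2\,d\sigma.\tag{3.3}$$

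**Theorem 3.4.** *Assume (R1) and (R2), and let $w$ be given by (3.1).*

1. *If $\bar u$ is a local minimizer in the $L^2(\Omega)$ sense, then $Q\ge0$ on $\mathcal C$.*
2. *The growth condition (2.6) holds with some positive constants if and only if $Q>0$ on $\mathcal C\setminus\{0\}$.*

The case $S=\emptyset$ corresponds to the result of [6]. If $S\ne\emptyset$, then $\mathcal C$ contains nonzero pairs $(0,z)$, which we call multipoles. They carry no surface cost. The Green function with pole $x_i$ is always one of them. If $\mathcal A=-\Delta$, so are its derivatives with respect to the pole up to order $\nu_i$.

The proofs rest on five lemmas. In the first one, $B_r$ is the ball of radius $r$ about the origin and $E_r=\{r/2<|x|<r\}$.

**Lemma 3.5.** *Let the $a_{ij}$ be Lipschitz in $B_{2R}\subset\Omega$, and let $\gamma\in\{\frac14,\frac34,\frac54,\dots\}$. Assume that $p\in H^1(B_{2R})$ is continuous, $|p|\le K$, and $\mathcal A^*p=h$, where $\|h\|_{L^2(E_r)}\le Kr^{\gamma-2+n/2}$ for $r\le2R$. Then exactly one of the following statements holds.*

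(a) *$|p(x)|\le CK|x|^\gamma$ and $\|\nabla p\|_{L^2(E_r)}\le CKr^{\gamma-1+n/2}$ for $r\le R$, with $C$ independent of $p$, $h$, and $K$.*

(b) *$p=H+O(|x|^{m+1/4})$ for a homogeneous harmonic polynomial $H\ne0$ of degree $m<\gamma$.*

*Proof.* The two statements exclude each other. After a linear change of variables we may assume that $\sum a_{ij}(0)\partial_i\partial_j=\Delta$. We let $b$ run through $0,\frac14,\frac34,\dots,\gamma$, and suppose that $|p|\le CK|x|^b$. This is true for $b=0$. The interior $H^2$ estimate [9, Theorem 8.8], rescaled, gives

$$r^2\|D^2p\|_{L^2(E_r)}+r\|\nabla p\|_{L^2(E_r)}\le CKr^{b+n/2}.$$

If $b=\gamma$, this is (a). Otherwise, let $b'$ be the next exponent. In the punctured ball,

$$-\Delta p=\tilde h:=h-cp+\sum\big[(a_{ij}-a_{ij}(0))\partial_i\partial_jp+\partial_ia_{ij}\,\partial_jp\big],$$

and $\|\tilde h\|_{L^2(E_r)}\le CKr^{b'-2+n/2}$. Choose $s\in(n/2,2]$ with $b'-2+n/s>0$. Summing over dyadic annuli, we get $\|\tilde h\|_{L^s(B_r)}\le CKr^{b'-2+n/s}$.

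Let $r_l=2^{-l}R$, and let $p_l$ be the harmonic function in $B_{r_l}$ with the same boundary values as $p$. A point is removable for bounded harmonic functions, so $p-p_l$ is the Green potential of $\tilde h$ in $B_{r_l}$. Hence $|p-p_l|\le CKr_l^{b'}$. It follows that $\pi_l=p_{l+1}-p_l$ is harmonic in $B_{r_{l+1}}$ and bounded by $CKr_l^{b'}$.

Let $T$ denote the Taylor polynomial at $0$ of degree $m_0=\lfloor b'\rfloor$, and note that $m_0<b'<m_0+1$. The part of degree $m$ of $T\pi_l$ is bounded by $CKr_l^{b'-m}|x|^m$, and

$$|\pi_l-T\pi_l|\le CKr_l^{b'-m_0-1}|x|^{m_0+1}\quad\text{in }B_{r_{l+1}}.$$

Therefore $H=Tp_0+\sum_lT\pi_l$ is a well-defined harmonic polynomial. For $r_{j+1}<|x|\le r_j$ we have

$$p-H=(p-p_j)+(p_0-Tp_0)+\sum_{l<j}(\pi_l-T\pi_l)-\sum_{l\ge j}T\pi_l.$$

Summing the geometric series, we obtain $|p-H|\le CK|x|^{b'}$.

If $H=0$, we continue with $b'$ in place of $b$. If $H\ne0$, then $H=O(|x|^b)$ shows that $H$ is homogeneous of degree $m\in[b,b')$. In that case $b'=m+\frac14$, and (b) holds. ∎

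*Proof of Proposition 3.2.* Take $x_0=0$. Near this point $\mathcal A^*\bar\varphi=0$, so $\bar\varphi$ is $C^1$ there [9, section 8.11]. For equations with Lipschitz principal coefficients and bounded lower order coefficients, a solution that vanishes to infinite order at a point vanishes near it [11]. Therefore, unless $\bar\varphi\equiv0$ near $0$, Lemma 3.5 with $\gamma$ large gives $\bar\varphi=P+O(|x|^{k+1/4})$, where $P\ne0$ is homogeneous and harmonic of degree $k\ge2$.

Since $\mathcal A^*(\bar\varphi-P)=O(|x|^{k-1})$, the rescaled gradient estimate [9, Theorem 8.32] yields $\nabla(\bar\varphi-P)=O(|x|^{k-3/4})$. In suitable linear coordinates, identifying $x$ with a complex number, $P=\operatorname{Re}(ax^k)$. This proves (C1). The polynomial $P$ vanishes on $k$ lines, whereas a nonzero homogeneous polynomial of lower degree vanishes on fewer lines. This proves (C2), and (C3) is trivial. ∎

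The remaining lemmas are used in two settings.

*Case I.* $D=\bigcup_iB_R(x_i)$ and $D'=\bigcup_iB_{2R}(x_i)$. The radius $R$ is so small that the closures of the larger balls are disjoint and contained in $\Omega$, the $a_{ij}$ are Lipschitz in $D'$, and $\bar\varphi$ is $C^1$ with $\nabla\bar\varphi\ne0$ in $D'\setminus S$. We also require $\sigma(\Sigma\cap\partial D)=0$, which excludes only countably many radii.

*Case II.* (R1) and (R2) hold, and $D=D'=\Omega$.

In both cases $\Sigma\cap D'$ is a $C^1$ hypersurface. Let $h(x,s)$ be bounded and measurable, with compact support in $(D'\setminus S)\times\mathbb R$. Assume that, at each point of $\Sigma$, the function $h(\cdot,s)$ is continuous for almost every $s$. Then

$$\lim_{t\searrow0}\frac1t\int_\Omega h\Big(x,\frac{\bar\varphi(x)}t\Big)dx=\int_\Sigma\frac1{|\nabla\bar\varphi(x)|}\int_{\mathbb R}h(x,s)\,ds\,d\sigma(x).\tag{3.4}$$

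To see this, use $\bar\varphi$ as a local coordinate, substitute $\bar\varphi=ts$, and apply dominated convergence.

With $\vartheta$ from (2.8), we set

$$\rho(x)=d(x)^{\vartheta/2}\prod_i|x-x_i|^{\nu_i+1/8}.$$

**Lemma 3.6.** *If $|v|\le M+1$ and $v=0$ outside $D$, then $\int_\Omega\rho|v|\,dx\le C\ell(v)^{1/2}$. Moreover, $\int_{\Sigma\cap D}\rho^2|\nabla\bar\varphi|^{-1}d\sigma<\infty$.*

*Proof.* We cover $D\setminus S$ by the following open sets $E$, where $r$ runs through the small powers of $1/2$: the annuli $\{r<|x-x_i|<4r\}$, the layers $\{r<d<4r\}$ (only in Case II), and one set compactly contained in $D'\setminus S$. For each of them,

$$|\{x\in E:|\bar\varphi(x)|<\varepsilon\}|\le m_E\,\varepsilon\quad\forall\varepsilon>0,\tag{3.5}$$

where $m_E=Cr^{n-k_i}$ for the annuli and $m_E=C$ otherwise. For the annuli, this follows by scaling, because $r^{-k_i}\bar\varphi(x_i+r\,\cdot)$ converges in $C^1(\{1/2\le|x|\le5\})$ to a polynomial without critical points in that set. For the layers it is (R2). For the last set it follows from the regularity of the zeros.

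From (3.5) we get

$$\int_E|v|\,dx\le(M+1)m_E\varepsilon+\ell(v)/\varepsilon.$$

Minimizing over $\varepsilon$ gives the bound $C(m_E\ell(v))^{1/2}$. Also, (3.4) and (3.5) imply $\int_{\Sigma\cap E}|\nabla\bar\varphi|^{-1}d\sigma\le m_E$. Both assertions follow, since $\sum_Em_E^{1/2}\sup_E\rho<\infty$. ∎

Let us introduce the space

$$X=\{\xi\in L^2_w:\ p_\xi(x)=O(|x-x_i|^{\gamma_i})\text{ as }x\to x_i,\ 1\le i\le N\}.$$

**Lemma 3.7.**

1. *$X$ is closed and has finite codimension, and $|p_\xi|\le C\|\xi\|_w\,\rho$ for $\xi\in X$.*
2. *If $\xi\in L^2_w$ and $\int_{\Sigma\cap D}p_\xi^2|\nabla\bar\varphi|^{-1}d\sigma<\infty$, then $\xi\in X$.*
3. *Let $\{z_j\}$ be bounded in $L^2_w$. Assume that $(z_j,\xi)_w=\int p_\xi\,d\mu_j$ for all $\xi\in X$, where the $\mu_j$ are Radon measures on $\Omega\setminus S$ with $\int\rho\,d|\mu_j|\le C$. Then, for a subsequence, $\rho\mu_j\overset{*}{\rightharpoonup}\rho\mu$ and $z_j\to z$ strongly in $L^2_w$, where $(z,\xi)_w=\int p_\xi\,d\mu$ for all $\xi\in X$.*

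*Proof.* On the annulus of radius $r$ about $x_i$, the $L^2$ norm of $w\xi$ is at most $C\|\xi\|_wr^{k_i/2-7/4}$. Since $k_i/2-7/4=\gamma_i-2+n/2$, Lemma 3.5 applies to $p_\xi$ with $K=C\|\xi\|_w$. Together with (2.8), it gives

$$|p_\xi(x)|\le C\|\xi\|_w\,d(x)^\vartheta\prod_i|x-x_i|^{\gamma_i}\quad\forall\xi\in X.\tag{3.6}$$

This bound is preserved under limits in $L^2_w$, so $X$ is closed. On the subspace where $p_\xi=O(|x-x_i|^m)$, with $m<\gamma_i$ an integer, the term of degree $m$ of $p_\xi$ depends linearly on $\xi$ and lies in a finite-dimensional space. By Lemma 3.5, $X$ is obtained by requiring finitely many such terms to vanish successively. This proves statement 1.

Let $\xi\notin X$. Then alternative (b) holds at some $x_i$, say $x_i=0$, with $m<\gamma_i$ and hence $m\le\nu_i$. By (C2), there is a closed ball $B\not\ni0$, centered at a zero of $P$, on which $H\ne0$. By (C1) and the implicit function theorem, $\sigma(\Sigma\cap rB)\ge c_0r^{n-1}$ for some $c_0>0$ and all small $r$. Consequently,

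$$\int_{\Sigma\cap rB}\frac{p_\xi^2}{|\nabla\bar\varphi|}\,d\sigma\ge c_1r^{2m+n-k_i}\ge c_1>0.$$

Since the sets $rB$ shrink to $x_i$, the integral over $\Sigma\cap D$ is infinite. This proves statement 2.

By (3.6), (2.8), and the Arzelà–Ascoli theorem, the map $\xi\mapsto p_\xi/\rho$ is compact from $X$ into $C_0(\Omega\setminus S)$. Take a subsequence with $\rho\mu_j\overset{*}{\rightharpoonup}\rho\mu$ in the dual of this space. Then $(z_j,\xi)_w\to\int p_\xi\,d\mu$ uniformly on the unit ball of $X$. Thus the orthogonal projections of $z_j$ on $X$ converge strongly. The projections on the finite-dimensional space $X^\perp$ converge along a further subsequence. ∎

Let $\mathcal C_D$ be the set of $(g,z)\in L^2(\Sigma\cap D;|\nabla\bar\varphi|\,d\sigma)\times L^2_w$ such that

$$(z,\xi)_w=\int_{\Sigma\cap D}p_\xi\,g\,d\sigma\quad\forall\xi\in X.\tag{3.7}$$

We extend $g$ by zero to $\Sigma$. Lemma 3.6 gives $\int\rho|g|\,d\sigma\le C\mathcal E(g)^{1/2}$, so $\mathcal C_D$ is a closed subspace. For $g\in C_c(\Sigma\cap D)$, we write $z_g$ for $z_\mu$ with $\mu=g\,d\sigma$.

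**Lemma 3.8.** *The pairs $(g,z_g)$ with $g\in C_c(\Sigma\cap D)$ are dense in $\mathcal C_D$. In Case II, $\mathcal C_\Omega=\mathcal C$.*

*Proof.* These pairs belong to $\mathcal C_D$. Let $(h,\xi)$ be orthogonal to all of them, that is,

$$\int_{\Sigma\cap D}(|\nabla\bar\varphi|h+p_\xi)g\,d\sigma=0\quad\forall g\in C_c(\Sigma\cap D).$$

Then $p_\xi=-|\nabla\bar\varphi|h$ on $\Sigma\cap D$, and Lemma 3.7(2) shows that $\xi\in X$. By (3.7), $(h,\xi)$ is orthogonal to all of $\mathcal C_D$. This proves the density.

Every test function in (3.2) has the form $p_\xi$ with $\xi=\mathcal A^*\psi/w\in X$. Hence the integrals in (3.2) converge, and $\mathcal C_\Omega\subset\mathcal C$.

Conversely, let $(g,z)\in\mathcal C$ and $\xi\in X$. Take a standard cutoff function $\zeta_r$ that equals $0$ in the balls $B_{r/2}(x_i)$ and $1$ outside the balls $B_r(x_i)$. Then $\mathcal A^*(\zeta_rp_\xi)=\zeta_rw\xi+h_r$, where $h_r$ is supported in the corresponding annuli and

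$$|h_r|\le C(r^{-2}|p_\xi|+r^{-1}|\nabla p_\xi|).$$

By Lemma 3.5(a), the $L^2$ norm of $h_r$ near $x_i$ is $O(r^{k_i/2-7/4})$. Therefore

$$\Big|\int_\Omega zh_r\,dx\Big|^2\le C\sum_i\int_{B_r(x_i)}wz^2\,dx\to0.$$

Taking $\psi=\zeta_rp_\xi$ in (3.2) and letting $r\to0$, we get (3.7). ∎

**Lemma 3.9.**

1. *For every $g\in C_c(\Sigma\cap D)$ there are functions $v_t$, $t>0$, vanishing outside $D$, such that $\bar u+v_t\in\mathcal U_{ad}$ and, as $t\to0$,*
$$\|v_t\|_{L^1(\Omega)}=O(t),\qquad\ell(v_t)/t^2\to\tfrac12\mathcal E(g),\qquad z_{v_t}/t\to z_g\text{ in }L^2_w.$$
2. *Let $t_j,\tau_j>0$ tend to $0$, and let $v_j$ vanish outside $D$. Assume that $\alpha-\tau_j\le\bar u+v_j\le\beta+\tau_j$ and $\ell(v_j)+\|z_{v_j}\|_w^2\le Ct_j^2$. Then there is $(g,z)\in\mathcal C_D$ such that, for a subsequence,*
$$z_{v_j}/t_j\to z\text{ in }L^2_w,\qquad\tfrac12\mathcal E(g)\le\lim_j\ell(v_j)/t_j^2.$$

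*Proof.* For statement 1, extend $|\nabla\bar\varphi|g/M$ to a function $\psi\in C_c(D\setminus S)$ and set

$$v_t=M\big(\chi_{\{0<\bar\varphi<t\psi\}}-\chi_{\{t\psi<\bar\varphi<0\}}\big).$$

The control $\bar u+v_t$ is feasible. Formula (3.4) gives the first two properties, as well as $v_t/t\overset{*}{\rightharpoonup}g\,d\sigma$. The third property follows because $\xi\mapsto p_\xi$ is compact from $L^2_w$ into $C_0(\Omega)$.

For statement 2, Lemma 3.6 allows us to apply Lemma 3.7(3) to $z_{v_j}/t_j$ and $\mu_j=(v_j/t_j)\,dx$. We obtain limits $z$ and $\mu$, with $\mu$ supported in $\bar D$. We may assume that $\ell(v_j)/t_j^2\to\Lambda$.

Let $\psi\in C_c(D'\setminus S)$. Almost everywhere in $D'$ we have $\bar\varphi\ne0$ and $-\tau_j\le\operatorname{sign}(\bar\varphi)v_j\le M+\tau_j$. Hence

$$t_j\psi v_j-|\bar\varphi||v_j|\le(M+\tau_j)\big(t_j\operatorname{sign}(\bar\varphi)\psi-|\bar\varphi|\big)^++\tau_j\big(t_j|\psi|-|\bar\varphi|\big)^+.$$

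We integrate over $D'$, divide by $t_j^2$, and use (3.4) to get

$$\int\psi\,d\mu\le\Lambda+\frac M2\int_\Sigma\frac{\psi^2}{|\nabla\bar\varphi|}\,d\sigma.$$

Replacing $\psi$ by its multiples, we deduce

$$\Big|\int\psi\,d\mu\Big|^2\le2M\Lambda\int_\Sigma\frac{\psi^2}{|\nabla\bar\varphi|}\,d\sigma.$$

By the Riesz theorem, $\mu=g\,d\sigma$ on $\Sigma\cap D'$, $\mu$ vanishes elsewhere, and $\mathcal E(g)\le2\Lambda$. Since $\sigma(\Sigma\cap\partial D)=0$, the function $g$ vanishes outside $D$. Thus $(g,z)\in\mathcal C_D$. ∎

*Proof of Theorem 3.3.* In view of Theorem 2.2, it is enough to show that (2.6) and (2.7) fail when (2.5) fails. In that case there are $v_j\in V^{1/j}$ such that

$$\ell(v_j)+\frac12\int_\Omega Fz_{v_j}^2\,dx<\frac{t_j^2}j,\qquad t_j=\|z_{v_j}\|_w.\tag{3.8}$$

It follows that $0<t_j\to0$ and $\ell(v_j)\le Ct_j^2$. We work in Case I and write $v_j'=v_j\chi_D$ and $v_j''=v_j-v_j'$. For large $j$ we have $\{w<1/j\}\subset D$, so $\bar u+v_j''\in\mathcal U_{ad}$. The idea is to replace $v_j'$ by a feasible variation whose linearization error is negligible.

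*Step 1. Estimates for the two parts.* Let $\zeta\in C_c^\infty(D)$ equal $1$ near $S$. For $\xi\in L^2_w$ we have $\mathcal A^*(\zeta p_\xi)=\zeta w\xi+h$, where $h$ is supported in $\operatorname{supp}\nabla\zeta$ and $\|h\|_{L^2(\Omega)}\le C\|\xi\|_w$. By Lemma 3.6 and (2.8),

$$(z_{v_j'},\xi)_w=\int_\Omega z_{v_j}(\zeta w\xi+h)\,dx+\int_D(1-\zeta)p_\xi v_j\,dx\le Ct_j\|\xi\|_w.$$

Thus $z_{v_j'}$ and $z_{v_j''}$ are $O(t_j)$ in $L^2_w$.

Since $\mathcal Az_{v_j''}=0$ in $D$, the local bound [9, Theorem 8.17] gives $|z_{v_j''}|\le Ct_j$ on the spheres $|x-x_i|=R/2$. By the maximum principle, the same bound holds inside them. Therefore

$$\|z_{v_j''}\|_{L^2(\Omega)}\le Ct_j.\tag{3.9}$$

*Step 2. The replacement.* Apply Lemma 3.9(2) to $v_j'$, and let $(g,z)\in\mathcal C_D$ be the limit. Given $\theta\in(0,1/4)$, Lemma 3.8 provides $\hat g\in C_c(\Sigma\cap D)$ with

$$\mathcal E(\hat g)\le\mathcal E(g)+\theta,\qquad\|z_{\hat g}-z\|_w\le\theta.$$

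Let $\hat v_j$ be the function of Lemma 3.9(1) for $\hat g$ and $t=t_j$. Then $u_j=\bar u+v_j''+\hat v_j$ is feasible. Set $\hat z_j=z_{u_j-\bar u}$. For large $j$ we have

$$\ell(u_j-\bar u)\le\ell(v_j)+\theta t_j^2,\qquad\|\hat z_j-z_{v_j}\|_w\le2\theta t_j.$$

From (3.8) we infer, with $C$ independent of $\theta$,

$$\ell(u_j-\bar u)+\frac12\int_\Omega F\hat z_j^2\,dx\le C\theta t_j^2,\qquad\frac{t_j}2\le\|\hat z_j\|_w\le2t_j.\tag{3.10}$$

*Step 3. Conclusion.* By (3.9) and $\|\hat v_j\|_{L^1(\Omega)}=O(t_j)$, we have $\|\hat z_j\|_{L^2(\Omega)}=O(t_j)$. The functions $v_j'$ and $\hat v_j$ are bounded and tend to $0$ in measure, and $\|z_{v_j}\|_\infty\le1/j$. Hence $\|\hat z_j\|_\infty\to0$. Since $\theta$ is arbitrary, (3.10) excludes (2.7).

Finally, (2.9) gives $\|y_{u_j}-\bar y\|_\infty\to0$ and $\|y_{u_j}-\bar y-\hat z_j\|_w=O(t_j^2)$. Then (2.10) and (3.10) exclude (2.6). ∎

*Proof of Theorem 3.4.* We work in Case II. For $g\in C_c(\Sigma)$, take $v_t$ from Lemma 3.9(1). Then $v_t\to0$ in $L^2(\Omega)$ and $\|z_{v_t}\|_{L^2(\Omega)}=O(t)$. By Lemma 2.4, $(y_{\bar u+v_t}-\bar y)/t\to z_g$ in $L^2_w$ and

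$$\lim_{t\to0}\frac{J(\bar u+v_t)-J(\bar u)}{t^2}=\frac12Q(g,z_g).$$

Thus local optimality implies $Q(g,z_g)\ge0$, and (2.6) implies

$$Q(g,z_g)\ge\kappa\mathcal E(g)+2\delta'\|z_g\|_w^2.$$

Since $Q$ is continuous, Lemma 3.8 extends both inequalities to $\mathcal C$. This proves statement 1 and the necessity in statement 2.

Conversely, assume that (2.6) fails. By Theorem 2.2, so does (2.5), and there is a sequence satisfying (3.8). Lemma 3.9(2) yields $(g,z)\in\mathcal C$ with $\|z\|_w=1$. Dividing (3.8) by $t_j^2$ and passing to the limit, we get $Q(g,z)\le0$. ∎

**Corollary 3.10.** *Assume (R1), (R2), and $Q>0$ on $\mathcal C\setminus\{0\}$. If $S\ne\emptyset$ and $k=\max_ik_i>n$, then there are $\kappa,\varepsilon>0$ such that*

$$J(u)\ge J(\bar u)+\kappa\|u-\bar u\|_{L^1(\Omega)}^{1+k/n}\quad\forall u\in\mathcal U_{ad}\text{ with }\|y_u-\bar y\|_\infty\le\varepsilon.$$

*Proof.* From (3.5), summing over dyadic $r\le1$, we get for $s>0$

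$$|\{|\bar\varphi|<s\}|\le C\min\{1,s\}+C\sum_r\big(\min\{r^n,sr^{n-k}\}+\min\{r,s\}\big)\le Cs^{n/k}.$$

Hence $\|u-\bar u\|_{L^1(\Omega)}\le Cs^{n/k}+\ell(u-\bar u)/s$. Minimizing over $s$ gives $\|u-\bar u\|_{L^1(\Omega)}^{1+k/n}\le C\ell(u-\bar u)$, and (2.6) concludes the proof. ∎

## 4. A tracking problem without quadratic growth

Let $\Omega$ be the unit disk, with polar coordinates $(s,\theta)$, and let $\omega=\{1/2<s<1\}$. Take $A=-\Delta$, $\alpha=-1$, $\beta=1$, and any odd nondecreasing function $f=f(y)$ of class $C^2$. Fix an integer $k\ge5$ and set

$$\bar u=-\operatorname{sign}(\cos k\theta).$$

The $k$ diameters on which $\cos k\theta=0$ divide $\Omega$ into $2k$ sectors. By uniqueness, $\bar y$ is odd under the reflections in these diameters, so $c=f'(\bar y)$ is even.

Let $\phi\in C^1(\bar\Omega)$ solve $\mathcal A\phi=0$ with $\phi=\cos k\theta$ on $\Gamma$. This function is odd as well. Choose $a>0$ with $a^2\ge\max c$, and let $I_k$ be the modified Bessel function. The comparison principle in each sector gives

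$$\frac{I_k(as)}{I_k(a)}|\cos k\theta|\le\operatorname{sign}(\cos k\theta)\,\phi\le s^k|\cos k\theta|.\tag{4.1}$$

Take $\zeta\in C^\infty[0,1]$ with $\zeta=1$ on $[0,1/2]$, $\zeta>0$ on $[0,1)$, and $\zeta(1)=0>\zeta'(1)$. For $\lambda>0$ define

$$\bar\varphi=\lambda\zeta(s)\phi,\qquad y_d=\bar y-\mathcal A\bar\varphi\in L^\infty(\Omega),\qquad J(u)=\frac12\int_\omega(y_u-y_d)^2\,dx.$$

Since $\mathcal A\bar\varphi=0$ outside $\omega$, the function $\bar\varphi$ is the adjoint state of $\bar u$, and $\bar u$ is stationary. By (4.1), $|\bar\varphi|$ is comparable to $(1-s)s^k|\cos k\theta|$. Therefore the origin is a conical zero of order $k$, by Proposition 3.2, and (R1) and (R2) hold with $S=\{0\}$.

**Proposition 4.1.** *For all sufficiently small $\lambda>0$, the control $\bar u$ is a strict strong local minimizer, and (2.6) holds with $w=|x|^{k-7/2}$. On the other hand, there are feasible controls $u_r=\bar u+v_r$ such that, as $r\to0$,*

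$$|J(u_r)-J(\bar u)|+|J'(\bar u)v_r|+|J''(\bar u)v_r^2|\le Cr^{k+2},\qquad\|v_r\|_{L^1(\Omega)}=2\pi r^2,$$

*while $\|y_{u_r}-\bar y\|^2_{L^2(\Omega)}$ and $\|z_{v_r}\|^2_{L^2(\Omega)}$ are at least $c_0r^6$ for some $c_0>0$.*

*Proof.* The space $\mathcal C$ does not depend on $\lambda$. If $\mathcal E_1$ denotes the form $\mathcal E$ for $\lambda=1$, then

$$Q(g,z)=\lambda\Big(\mathcal E_1(g)-\int_\Omega\zeta\phi f''(\bar y)z^2\,dx\Big)+\int_\omega z^2\,dx.$$

Suppose that $Q(g_j,z_j)\le0$ for some $\lambda_j\to0$ and nonzero $(g_j,z_j)\in\mathcal C$. Then $z_j\ne0$, and we may assume that $\|z_j\|_w=1$. It follows that $\mathcal E_1(g_j)\le C$ and $\int_\omega z_j^2\,dx\le C\lambda_j$.

By Lemma 3.7(3), a subsequence of $\{z_j\}$ converges in $L^2_w$ to some $z$ with $\|z\|_w=1$. This function vanishes in $\omega$ and satisfies $\mathcal Az=0$ in each open sector. Every sector meets $\omega$, so unique continuation gives $z=0$, a contradiction. The first assertion now follows from Theorem 3.4.

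Next, let $v_r=-2\bar u\chi_{B_r}$, so that $\ell(v_r)\le Cr^{k+2}$. Let $\eta$ denote either $y_{u_r}-\bar y$ or $z_{v_r}$. In both cases $\eta$ is odd, vanishes on the boundaries of the sectors, and solves $-\Delta\eta+\tilde c\eta=v_r$ with $0\le\tilde c\le C$.

In the sector $|\theta|<\pi/(2k)$, consider

$$b=r^2\cos(k'\theta)\min\{1,(r/s)^{k'}\},\qquad k'=k-\tfrac12.$$

There $\cos(k'\theta)\ge\sin(\pi/(4k))>0$. The function $b$ is superharmonic, and $-\Delta b\ge k'^2\sin(\pi/(4k))$ for $s<r$. Moreover, $b$ is bounded below by a positive constant near the vertex, where $\eta$ tends to $0$. The maximum principle gives $0\le\eta\le Cb$. Therefore

$$\|\eta\|_w^2\le Cr^4\int_0^1s^{k-5/2}\min\{1,(r/s)^{2k-1}\}\,ds\le Cr^{k+5/2}.$$

The upper bounds follow from (2.3) and (2.10).

Finally, take a nonzero function $0\le\psi\in C_c^\infty(\Omega)$ supported in this sector, and test the equation for $\eta$ with $\psi(\cdot/r)$. We obtain

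$$2r^2\int_\Omega\psi\,dx\le Cr^{-1}\|\eta\|_{L^2(\Omega)},$$

which gives the lower bounds. ∎

Since $k+2>6$, there is no quadratic growth in the $L^2$ norm of the state. In the $L^1$ norm of the control, the best exponent is exactly $1+k/2$, so Corollary 3.10 is sharp here. Consequently, the sufficient conditions of [2, 3, 4, 5, 6, 8, 12, 13] cannot hold at $\bar u$. Neither can the inequality assumed in [7], whose exponent is less than $3$ in the plane.

The example also allows negative curvature. For $f=\arctan$, the coefficient $F$ is negative almost everywhere in the unobserved disk.

## 5. Final remarks

Theorem 2.2 holds for every admissible weight, but we have proved the necessity of (2.5) only for the weights (3.1). For those weights, Theorem 3.3 reduces the growth of $J$ to that of its second order expansion, however large the orders $k_i$ are. The reason is Lemma 3.8: every multipole can be approximated, at arbitrarily small surface cost, by moving regular pieces of the switching set.

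The explicit criterion of Theorem 3.4 requires all degenerate interior zeros to be conical. It does not cover singular arcs or curves of degenerate zeros in dimension three. Theorems 2.2 and 3.3 remain valid in the presence of such sets, but we do not know an explicit form of (2.5) when the weight vanishes along a curve.
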